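# Accelerated Dual Proximal Methods for the Infinite-Horizon Constrained LQR Problem: Boundary Setpoints, Horizon Bounds and Superpolynomial Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stathopoulos, Korda and Jones solve the infinite-horizon constrained LQR problem by accelerated forward-backward splitting on the dual. For a setpoint interior to the constraints, they prove rates $O(1/k^2)$ and $O(1/k)$, weak dual convergence and boundedness of the horizon, using exponential weights for unstable plants. We remove the weights. By a vanishing relaxation, we also admit setpoints on the boundary, where infinitely many constraints can be active. The trajectories then converge whenever the optimal cost is finite. Under a Slater condition on the tail, automatic for interior setpoints, the dual iterates decay exponentially in time, uniformly over the iterations, and converge in $\ell^1$. For interior setpoints the horizon is bounded linearly in the cost, independently of the multipliers. For boundary setpoints it is $O(\log k)$. Both orders are attained. Under a linear independence condition, all errors are $O(\exp(-\beta k^{1/(2d+1)}))$, where the integer $d$ depends only on the plant. This rate holds even in cases where the dual has no quadratic growth.

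## I. Introduction

Without constraints, the infinite-horizon linear quadratic regulator is obtained from one Riccati equation [1]. With polyhedral constraints it becomes a quadratic program (QP) with infinitely many variables and inequalities, the *constrained LQR (CLQR)* problem. Model predictive control replaces it by a finite-horizon QP. If the setpoint is interior to the constraints, a long enough horizon makes the replacement exact. If the setpoint is on the boundary, as with an actuator that pushes in one direction only, no finite horizon need suffice.

For interior setpoints, the authors of [2] and [4] solve QPs of increasing length, while [3] derives a sufficient length from a bound on the cost. Active steady-state input constraints are treated in [5], where the optimal cost is enclosed between the values of two finite-horizon QPs. Stathopoulos, Korda and Jones [6] avoid constrained subproblems by applying *accelerated forward-backward splitting (AFBS)* [8], [9] to the infinite-dimensional dual. Their main theorem gives rate $O(1/k^2)$ for the dual values, rate $O(1/k)$ for the trajectories, weak convergence of the multipliers, and boundedness of the horizon without an estimate. For unstable plants it needs exponential weights. They report that the unweighted method performs better, but do not prove its convergence. The time-splitting variant [7] has the same rates and also relies on a finite exact horizon.

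The general theory of AFBS has since advanced. Values converge as $o(1/k^2)$ [10], and they approach the infimum even when it is not attained [11]. Strong convergence of the iterates can fail, already for a quadratic over a cone [12]. Quadratic growth gives strong convergence and higher polynomial rates [13], and strong convexity gives linear rates [14], [15]. Thresholding methods identify a finite support [16], [17], after which local linear rates are available [17], [18]. These results do not bound the horizon in terms of the cost. Nor do they settle the boundary case, where the optimal support can be infinite and quadratic growth can fail.

We strengthen the main theorem of [6] in four ways:

1. The weights and the interior hypothesis are removed.
2. The dual iterates are uniformly localized in time and converge strongly.
3. The horizon is bounded with the optimal order, for both interior and boundary setpoints.
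4. Under linear independence of the active constraints, the rate is superpolynomial.

For interior setpoints, strong convergence and the last item can be reached by the finite-support techniques cited above. To our knowledge, the horizon bounds and the boundary results are new.

Several tools are borrowed. Prestabilization is standard in predictive control [19]. Decreasing thresholds occur in continuation methods [22], and our summability condition is of the kind used for inexact methods [21]. The sublinear estimates follow [9]–[11]. Discrete dissipation is the source of the rates in [14], [15]. Conjugation by slowly varying weights is due to Combes and Thomas [20]. Here it is applied to the nonlinear iteration itself.

Section II derives the dual and Section III states the algorithm. Section IV contains the main theorem, Section V counts operations, and Section VI gives four analytic examples. Appendices A–D prove the supporting lemmas.

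## II. Problem Statement and Dualization

With $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$, consider

$$
\begin{array}{ll}
\text{minimize}&\frac12\sum_{i\ge0}\big(x_i^\top Qx_i+u_i^\top Ru_i\big)\\
\text{subject to}&x_{i+1}=Ax_i+Bu_i,\quad x_0=x_{\rm init},\\
&C_xx_i+C_uu_i\le c .
\end{array}\tag{1}
$$

**Assumption 1.** $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable, $(A,Q^{1/2})$ is detectable, and the optimal value of (1) is finite.

By detectability, trajectories of finite cost lie in $\ell^2$. Hence $c\ge0$. Row $j$ is a *boundary row* if $c_j=0$ and an *interior row* otherwise. Let $\chi$ be the indicator vector of the boundary rows. Constraints are indexed by pairs $(i,j)$ of a time and a row, and we put
$$\mathcal Z_N=\{(i,j):i\ge N,\ c_j=0\}.$$

**Assumption 2.** There are $\delta>0$, $N_0\ge0$ and a bounded trajectory $(\bar x,\bar u)$, feasible for (1) but possibly of infinite cost, such that $C_x\bar x_i+C_u\bar u_i\le c-\delta\mathbf 1$ for $i\ge N_0$.

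**Remark 1.** The finite-memory argument of [6] uses stability of the LQ loop and $c>0$. In that case the optimal trajectory itself satisfies Assumption 2.

More generally, suppose that *some* equilibrium $(x_s,u_s)$ satisfies the constraints strictly. The states with finite optimal value form a convex set. Any interior point of it equals $(1-t)x'+tx_s$, with $x'$ in the set and $0<t<1$. The same combination of trajectories satisfies Assumption 2. Thus the assumption holds for almost every state with finite optimal value.

Subscripts denote time and superscripts denote iterations. We write $|\cdot|$ for finite-dimensional Euclidean norms and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the *unweighted* $\ell^2$ norm and pairing. The vectors $c$ and $\chi$ also stand for constant sequences. The positive constants $C,\beta$ may change between lines and never depend on $i$ or $k$. A *plant constant* depends only on $(A,B,Q,R,C_x,C_u,c)$ and the stepsize, so it is independent of $x_{\rm init}$.

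Let $P$ be the stabilizing Riccati solution, $K$ the LQ gain and $S=R+B^\top PB$. Substituting $u_i=Kx_i+S^{-1/2}v_i$ gives

$$x_{i+1}=\Phi x_i+\Gamma v_i,\qquad y_i:=C_xx_i+C_uu_i=Ex_i+Dv_i,\tag{2}$$

where $\Phi=A+BK$, $\Gamma=BS^{-1/2}$, $E=C_x+C_uK$ and $D=C_uS^{-1/2}$. Trajectories of finite cost correspond to $v\in\ell^2$. Completing squares shows that the cost is $\frac12x_{\rm init}^\top Px_{\rm init}+\frac12\|v\|^2$.

Write $y=y^0+Gv$, where $y_i^0=E\Phi^ix_{\rm init}$ and $G$ is causal convolution with
$$G(z)=\sum_{l\ge0}G_lz^{-l}=D+E(zI-\Phi)^{-1}\Gamma.$$
Let $G_x$ be the corresponding map from $v$ to $x$. Put $M=GG^*$ and $\|\xi\|_M^2=\langle\xi,M\xi\rangle$. Fix $\rho<1$ larger than the spectral radius of $\Phi$, and a norm with $|\Phi x|_*\le\rho|x|_*$. Then

$$|y_i^0|\le C\rho^i,\qquad |G_l|\le C\rho^l,\qquad |M_{il}|\le C\rho^{|i-l|}.\tag{3}$$

In particular, these operators are bounded on $\ell^2$ even when $A$ is unstable.

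Problem (1) now asks for the point of least norm in a nonempty closed convex set. Denote that point by $v^\infty$ and its trajectory by $(x^\infty,u^\infty,y^\infty)$. The quantity
$$\Delta=\tfrac12\|v^\infty\|^2$$
is the increase in cost caused by the constraints. Let $\mathcal A$ be the set of active pairs. Since $y_i^\infty\to0$, the set $\mathcal A\setminus\mathcal Z_0$ is finite.

The dual problem is to minimize

$$F(\lambda)=\tfrac12\|\lambda\|_M^2+\langle c-y^0,\lambda\rangle\in(-\infty,\infty],\qquad \lambda\in\ell^2,\ \lambda\ge0.\tag{4}$$

The Lagrangian is minimized at $v(\lambda)=-G^*\lambda$, with output $y(\lambda)=y^0-M\lambda$. Expanding the square gives, for every $v\in\ell^2$,

$$F(\lambda)+\tfrac12\|v\|^2=\tfrac12\|v(\lambda)-v\|^2+\langle\lambda,c-y^0-Gv\rangle.\tag{5}$$

Taking $v=v^\infty$ shows that $F\ge-\Delta$. Equality holds exactly when $v(\lambda)=v^\infty$ and $\lambda$ is supported on $\mathcal A$.

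## III. Solution Using AFBS

At a boundary setpoint, one exact dual step can produce infinite support (Section VI-B). We therefore relax the boundary rows by a vanishing amount.

**Algorithm 1 (AFBS for the CLQR problem).** Choose $a>2$, a positive $L\ge\|G\|^2$, and $1\ge\varepsilon_0\ge\varepsilon_1\ge\dots>0$ with
$$\bar\varepsilon:=\sum_{k\ge0}\frac{k+a}{a}\,\varepsilon_k<\infty.$$
Set $c^k=c+\varepsilon_k\chi$ and $\lambda^{-1}=\lambda^0=0$. For $k=0,1,\dots$:

1. $\alpha^k=(k-1)/(k+a)$ if $k\ge1$, and $\alpha^0=0$.
2. $\hat\lambda^k=\lambda^k+\alpha^k(\lambda^k-\lambda^{k-1})$.
3. $\lambda^{k+1}=\big[\hat\lambda^k+L^{-1}\big(y(\hat\lambda^k)-c^k\big)\big]_+$.

Let $v^k=v(\lambda^k)$, with trajectory $(x^k,u^k,y^k)$. The *horizon* $T^k$ is the least $T$ such that $\lambda^0,\dots,\lambda^k$ vanish at all times $i\ge T$.

**Lemma 1.** Every $T^k$ is finite, and every iteration takes finitely many operations.

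*Proof.* For a sequence $\xi$, put $p_i(\xi)=\sum_{l\ge i}(\Phi^\top)^{l-i}E^\top\xi_l$. Then

$$p_i=\Phi^\top p_{i+1}+E^\top\xi_i,\qquad (G^*\xi)_i=D^\top\xi_i+\Gamma^\top p_{i+1}.\tag{6}$$

Suppose $T^k<\infty$. Then $v(\hat\lambda^k)$ is computed by one backward pass and vanishes from time $T^k$ on. Thereafter the state contracts in $|\cdot|_*$. Since $c^k>0$, finitely many forward steps reach a ball on which $Ex\le c^k$. Step 3 returns zero at all later times. ∎

**Remark 2.** If $c>0$, then $\chi=0$ and nothing is relaxed. Up to sign and indexing conventions, Algorithm 1 is then the constant-stepsize method of [6] with weight $w=1$.

## IV. Convergence Results

The last part of the theorem uses linear independence of the active constraints, in the following form.

**Assumption 3.**

- (a) The boundary rows $G_b(z)$ of $G(z)$, if there are any, have full row rank for all but finitely many $z$.
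- (b) If $\xi$ grows at most polynomially, is supported on $\mathcal A$ and satisfies $G^*\xi=0$, then $\xi=0$.

Under (a), let $d\ge0$ be the least integer such that

$$|G_b(z)^\top\eta|\ge|\pi(z)|\,|\eta|\qquad\text{for all }|z|=1\text{ and all complex }\eta\tag{7}$$

for some nonzero polynomial $\pi$ whose roots lie on the unit circle and have multiplicity at most $d$. Such a polynomial is obtained from the unit-circle zeros of any nonzero maximal minor of $G_b$. If there are no boundary rows, set $d=0$.

**Theorem 1 (Main Theorem).** *Under Assumption 1, $F(\lambda^k)\to\inf F=-\Delta$ and $(x^k,u^k)\to(x^\infty,u^\infty)$ in $\ell^2$.*

*Suppose that Assumption 2 also holds. Then $F$ has minimizers, and all of them lie in $\ell^1$. For any minimizer $\lambda^\star$, put $\Lambda^2=\|\lambda^\star\|^2+2\bar\varepsilon\langle\chi,\lambda^\star\rangle/L$. The following hold for $k\ge1$.*

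*(i) The dual gap is $o(1/k^2)$, and*
$$F(\lambda^k)+\Delta\le\frac{a^2L\Lambda^2}{2(k+a-1)^2}.$$

*(ii) There is a plant constant $r\in(\rho,1)$ such that*
$$|\lambda_i^k|\le Cr^i\qquad\text{for all }i,k.$$
*The sequence $\lambda^k$ converges in $\ell^1$ to a minimizer $\lambda^\infty$.*

*(iii) The input error is $o(1/k)$. If $\mu\ge\lambda_{\min}(R)$ is the strong convexity modulus of the cost in $u$, then*
$$\|u^k-u^\infty\|\le\frac{a\sqrt{L/\mu}\,\Lambda}{k+a-1}.$$

*(iv) The state error is $o(1/k)$, and*
$$\|x^k-x^\infty\|\le\frac{a\|G_x\|\sqrt L\,\Lambda}{k+a-1}.$$

*(v) If $c>0$, then, with a plant constant $C$,*
$$\sup_kT^k\le C\big(1+\log(1+|x_{\rm init}|)+\Delta\big).$$
*In general, there is $T_0$ independent of $k$ such that*
$$T^k\le T_0+\frac{\log(1/\varepsilon_k)}{\log(1/r)}.$$

*(vi) Suppose also that Assumption 3 holds. Put $\gamma=1/(2d+1)$, and let $\varepsilon_k=O(e^{-k^\gamma})$. Then*
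$$F(\lambda^k)+\Delta+\|\lambda^k-\lambda^\infty\|+\|u^k-u^\infty\|+\|x^k-x^\infty\|\le Ce^{-\beta k^\gamma}.$$

*Proof.* Here and in the appendices, write
$$s^k=\lambda^k-\lambda^{k-1},\quad g^k=\lambda^{k+1}-\hat\lambda^k,\quad F_k=F+\varepsilon_k\langle\chi,\cdot\rangle,\quad e_k=F_k(\lambda^k)+\Delta.$$
By (5),

$$e_k\ge F(\lambda^k)+\Delta\ge\tfrac12\|v^k-v^\infty\|^2.\tag{8}$$

Let $t_k=(k+a-1)/a$ and $\tilde\lambda^k=\lambda^k+(t_k-1)s^k$. Fix a nonnegative $\lambda\in\ell^1$. Apply the proximal inequality (15) of Lemma 6 at $\nu=(1-t_{k+1}^{-1})\lambda^k+t_{k+1}^{-1}\lambda$. Convexity and $F_{k+1}\le F_k$ give

$$
\begin{aligned}
t_{k+1}^2e_{k+1}+\tfrac L2\|\tilde\lambda^{k+1}-\lambda\|^2\le{}&(t_{k+1}^2-t_{k+1})e_k+\tfrac L2\|\tilde\lambda^k-\lambda\|^2\\
&+t_{k+1}\big(F_k(\lambda)+\Delta\big).
\end{aligned}\tag{9}
$$

We have $t_1=1$, $t_j^2-t_{j+1}^2+t_{j+1}\ge(a-2)j/a^2$ and $\sum_{j=1}^kt_j\le at_k^2$. Summing (9) therefore yields

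$$t_k^2e_k+\frac{a-2}{a^2}\sum_{j<k}je_j\le\tfrac L2\|\lambda\|^2+\bar\varepsilon\langle\chi,\lambda\rangle+at_k^2\big(F(\lambda)+\Delta\big).\tag{10}$$

Hence $\limsup e_k\le a(F(\lambda)+\Delta)$. Lemma 5(a) makes the right side arbitrarily small, and (8) proves the first assertion. The assertion about minimizers is Lemma 5(b).

(i) Taking $\lambda=\lambda^\star$ in (10) gives the stated bound and $\sum ke_k<\infty$. Put $Y_k=e_k+\frac L2\|s^k\|^2$. Inequality (15) at $\nu=\lambda^k$ implies
$$t_{k+1}^2Y_{k+1}+(2t_k-1)\tfrac L2\|s^k\|^2\le t_k^2Y_k+(t_{k+1}^2-t_k^2)e_k.$$
The last term is summable. Thus $t_k^2Y_k$ converges and $\sum kY_k<\infty$, which forces $t_k^2Y_k\to0$.

(ii) Let $\lambda$ be any minimizer. By (9), the quantity $t_k^2e_k+\frac L2\|\tilde\lambda^k-\lambda\|^2$ is nonincreasing up to summable terms, so it converges. Since $t_k^2Y_k\to0$, the distance $\|\lambda^k-\lambda\|$ converges as well. In particular $(\lambda^k)$ is bounded, and Lemma 8 gives $|\lambda_i^k|\le Cr^i$.

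The iterates are therefore relatively compact in $\ell^1$. Since $F$ is continuous on the nonnegative cone of $\ell^1$, any cluster point $\lambda^\infty$ is a minimizer. Then $\|\lambda^k-\lambda^\infty\|$ converges, necessarily to zero. Dominated convergence gives convergence in $\ell^1$.

(iii) The difference of two trajectories starts at zero and has cost $\frac12\|v^k-v^\infty\|^2$. Hence $\mu\|u^k-u^\infty\|^2\le\|v^k-v^\infty\|^2$. Now use (8) and (i).

(iv) Use $x^k-x^\infty=G_x(v^k-v^\infty)$ in the same way.

(v) The first bound is Lemma 9. For the second, (3) and (ii) give $|y_i(\hat\lambda^k)|\le Cr^i$. Every entry of $c^k$ is at least $\beta\varepsilon_k$. A time $i\ge T^k$ can therefore enter the support of $\lambda^{k+1}$ only if $Cr^i\ge\beta\varepsilon_k$. The bound follows because $\varepsilon_k$ is nonincreasing.

(vi) Take $N$ from Lemma 4. Outside $\mathcal A\cup\mathcal Z_N$, the optimal slacks are bounded away from zero. By Lemma 7, $\lambda^k$ is supported on $\mathcal A\cup\mathcal Z_N$ for all large $k$, and we consider only such $k$.

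Let $\xi$ be either $\lambda^{k+1}-\lambda^\infty$ or $s^{k+1}$. Estimate its first $\lceil k^\gamma\rceil$ terms by Lemma 4 and the rest by (ii). Since $2d\gamma=1-\gamma$,

$$\|\xi\|^2\le Ck^{1-\gamma}\|\xi\|_M^2+Ce^{-\beta k^\gamma}.\tag{11}$$

Now take $\xi=\lambda^{k+1}-\lambda^\infty$. Its pairing with the sequence in (14) is nonpositive. Using $y^{k+1}=y^\infty-M\xi$ and (5), we obtain
$$e_{k+1}+\tfrac12\|\xi\|_M^2\le L\|g^k\|\,\|\xi\|+\varepsilon_k\langle\chi,\lambda^\infty\rangle.$$
Young's inequality and (11) give
$$e_{k+1}\le Ck^{1-\gamma}\|g^k\|^2+Ce^{-\beta k^\gamma}.$$

Let $U_k=W_k+\Delta$, with $W_k$ the energy of Lemma 6. Then $e_k\le U_k\le e_k+\frac L2\|s^k\|^2$. Apply (11) to $s^{k+1}$ and use the dissipation inequality (16):
$$U_{k+1}\le Ck^{1-\gamma}(U_k-U_{k+1})+Ce^{-\beta k^\gamma}.$$
Consequently, for some $\beta'\in(0,\beta)$,
$$U_{k+1}\le(1-\beta'k^{\gamma-1})U_k+Ce^{-\beta k^\gamma}.$$
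Since $(k+1)^\gamma-k^\gamma\le k^{\gamma-1}$, the sequence $e^{\beta'k^\gamma}U_k$ is nonincreasing up to summable terms, hence bounded. The claim follows from (8) and (11), because $\|\lambda^k-\lambda^\infty\|_M=\|v^k-v^\infty\|$. ∎

For a large class of constraints, the additional hypotheses hold almost everywhere.

**Corollary 1.** *Let $(A,B,Q,R)$ be as in Assumption 1, and let the constraints be*
$$b^-\le H_xx_i+H_uu_i\le b^+,$$
*where $b^-<b^+$ and infinite entries are allowed. Suppose that $H_u+H_x(zI-A)^{-1}B$ has full row rank for some $z$, and that some equilibrium satisfies the bounds strictly. Then Assumptions 2 and 3 hold for almost every $x_{\rm init}$ with finite optimal value.*

*For input bounds the rank condition is automatic. In that case $d$ is at most the size of the largest Jordan block of $A$ on the unit circle, and $d=0$ if there is none.*

*Proof.* Assumption 2 follows from Remark 1. The transfer matrix $G_u$ from $v$ to $u$ has inverse
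$$S^{1/2}\big(I-K(zI-A)^{-1}B\big).$$
Thus the transfer matrix $\tilde G$ from $v$ to $o=H_xx+H_uu$ has full generic row rank. At most one bound on each output is zero, so $G_b$ consists of distinct rows of $\tilde G$, up to sign. This proves Assumption 3(a). For input bounds, the orders of the unit-circle poles of $G_u^{-1}$ give the stated estimate of $d$.

Let $\mathcal N$ be the space of sequences $\xi$ of at most polynomial growth with $\tilde G^*\xi=0$. Define $p_0(\xi)$ as in Lemma 1, for the output $o$. If $\xi\in\mathcal N$ and $p_0(\xi)=0$, then every Laurent coefficient of $\tilde G(z)^\top\sum_i\xi_iz^i$ on $\rho<|z|<1$ vanishes; these coefficients are listed in the proof of Lemma 4. The rank condition then gives $\xi=0$. Hence $p_0$ is injective on $\mathcal N$, and $\dim\mathcal N\le n$.

A subspace of $\mathcal N$ defined by restricting the support is thus cut out by at most $n$ coordinates. There are countably many such subspaces. Choose one nonzero vector from each nonzero one.

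Suppose Assumption 2 holds and Assumption 3(b) fails. Opposite bounds cannot be active together, so one of the chosen vectors $\xi$ is supported where $o^\infty$ is at a bound. By (ii), $v^\infty$ decays exponentially. Interchanging absolutely convergent sums gives
$$p_0(\xi)^\top x_{\rm init}=\sum_i\xi_i^\top o_i^\infty.$$
Since $o_i^\infty\to0$, the right side is a finite sum of entries of $\xi$ multiplied by bounds. It lies in a countable set determined by $\xi$. As $p_0(\xi)\ne0$, the exceptional states lie in countably many hyperplanes. ∎

## V. Computational Aspects

### A. Stepsize selection

The value $L=\max_{|z|=1}|G(z)|^2$ is admissible whenever it is positive. It is a squared closed-loop $\mathcal H_\infty$ norm and can be computed offline. The algorithm does not use $r$, $\Delta$ or the trajectory of Assumption 2. Backtracking is not analyzed here.

### B. Complexity

Iteration $k$ consists of the backward pass (6), the forward pass (2), and the look-ahead of Lemma 1. For a fixed instance it takes $O(1+T^k+\log(1/\varepsilon_k))$ arithmetic operations. The logarithm is absent if $c>0$.

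Under Assumptions 1 and 2, the choice $\varepsilon_k=(k+1)^{-3}$ therefore reaches trajectory error $\eta$ in $O(\eta^{-1}\log(1/\eta))$ operations. If Assumption 3 also holds, the choice $\varepsilon_k=e^{-k^\gamma}$ needs
$$O\big(\log^{2d+2}(1/\eta)\big)\ \text{operations}\qquad\text{and}\qquad O\big(\log(1/\eta)\big)\ \text{memory}.$$
The iterates need not be feasible. Their constraint violation has norm at most $\sqrt L\,\|v^k-v^\infty\|$.

## VI. Examples

All examples have $Q=I$, $R=1$ and input constraints only. In the original variables, the minimizer of the Lagrangian is characterized by a costate $\psi\in\ell^2$ with

$$u_i+B^\top\psi_{i+1}+C_u^\top\lambda_i=0,\qquad\psi_i=x_i+A^\top\psi_{i+1}.\tag{12}$$

### A. The horizon can be linear in the cost

Let $x_{i+1}=2x_i+u_i$, $|u_i|\le1$ and $x_{\rm init}=1-2^{-N}$, with $N\ge3$. Applying $u=-1$ for $N$ steps reaches zero, so $\Delta\le N$. Every feasible trajectory satisfies $x_i\ge1-2^{i-N}$.

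Here $K=-(1+\sqrt5)/2$, so $u_i=Kx_i$ is infeasible for $i\le N-2$. Hence
$$\sup_kT^k\ge N-1\ge\Delta-1.$$
The linear dependence on $\Delta$ in (v) cannot be improved.

The multipliers are exponentially larger. At the optimum, (12) and complementarity give $\psi_ix_i-\psi_{i+1}x_{i+1}\ge x_i^2$. Thus $\psi_{N-1}\ge x_{N-1}\ge\frac12$. The costate recursion then gives $\psi_1\ge2^{N-3}$, and so $\|\lambda^\infty\|\ge2^{N-3}-1$.

### B. The horizon must grow at a boundary setpoint

Let $x_{i+1}=x_i/2+u_i$, $u_i\ge0$ and $x_{\rm init}=1$. The input $\bar u\equiv1$ verifies Assumption 2. Since $-\frac12<K<0$, the LQ input is negative at all times. Without relaxation, $\lambda^1$ would have infinite support.

The optimal input is zero, so $|v_i^\infty|=\beta2^{-i}$ and $\|v^k-v^\infty\|\ge\beta2^{-T^k}$. By (i) and (8), $T^k\ge\log_2k-C$. With $\varepsilon_k=(k+1)^{-3}$, part (v) gives $T^k=\Theta(\log k)$.

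### C. A superpolynomial rate without quadratic growth

Let
$$A=\operatorname{diag}(-1,\tfrac12,\tfrac14),\quad B=(1,1,1)^\top,\quad x_{\rm init}=(1,1,-\tfrac{61}4)^\top,\quad u_i\ge0.$$
Again $\bar u\equiv1$ verifies Assumption 2. Substitution in (12), with $\psi_i=\operatorname{diag}(0,\frac43,\frac{16}{15})x_i$ for $i\ge1$, verifies the optimal pair
$$u^\infty=(1,0,0,\dots),\qquad\lambda_0^\infty=0,\qquad\lambda_i^\infty=2\cdot2^{-i}-3\cdot4^{-i}>0\quad(i\ge1).$$

Here $G(z)=-S^{-1/2}\det(zI-A)/\det(zI-\Phi)$. This is $1+z^{-1}$ times a stable filter with a stable inverse. Thus $d=1$, and for sequences of polynomial growth, $G^*\xi=0$ means $\xi_{i+1}=-\xi_i$. Time zero is inactive, so Assumption 3 holds and the multiplier is unique. Part (vi) gives the rate $\exp(-\beta k^{1/3})$.

Now let $\xi_i=(-1)^i$ for $1\le i\le N$, and $\xi_i=0$ otherwise. Then $\|\xi\|^2=N$, while $\|\xi\|_M\le C$ independently of $N$. For small $t>0$, the point $\lambda^\infty+t\xi$ is nonnegative and has dual gap $\frac12t^2\|\xi\|_M^2$. Quadratic growth therefore fails in every neighborhood of $\lambda^\infty$.

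### D. Assumption 2 cannot be omitted from the rates

Fix $\kappa>0$ and put $b=2^{1+1/\kappa}$. Let
$$A=\operatorname{diag}(b,\tfrac12),\quad B=(1,1)^\top,\quad x_{\rm init}=(0,-1)^\top,\quad u_i\ge0.$$
The only feasible input of finite cost is zero.

Write $\eta=\|v^k-v^\infty\|$ and apply (12) to $\lambda^k$. By (17), $\eta\le C$ and $\|\lambda^k\|\le Ck$. Solving for the second costate component backward and the first forward gives
$$\psi^{(2)}_{i+1}=-\tfrac23\,2^{-i}+O(\eta),\qquad|\psi^{(1)}_{i+1}|\le Ckb^{-i}+C\eta.$$
Since $\lambda_i^k\ge0$, it follows that $\frac23 2^{-i}\le Ckb^{-i}+C\eta$ for every $i$. Taking the least $i$ with $(b/2)^i\ge3Ck$ yields $\eta\ge\beta k^{-\kappa}$. No polynomial exponent is valid for all problems satisfying only Assumption 1.

## VII. Conclusion

Dual AFBS solves the CLQR problem without exponential weights and, after a vanishing relaxation, without an interior setpoint. Dissipation and localization give strong dual convergence and horizon bounds of optimal order. With independent active constraints, the total work is polylogarithmic in the inverse accuracy.

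The constants in (vi), the prefactor in (ii) and $T_0$ depend on the instance and are not explicit. We do not know whether the exponent $1/(2d+1)$ is optimal for $d\ge1$, or whether $o(1/k)$ can be improved at boundary setpoints without Assumption 3.

## Appendix A. Operator Estimates

Assumption 1 is in force throughout the appendices. For $r\in(\rho,1)$, put
$$\omega(r)=\sum_{l\ge0}\rho^l(r^{-l}-1).$$
This tends to zero as $r\to1$. Call a positive sequence $\theta$ *$r$-slow* if $r\le\theta_{i+1}/\theta_i\le1/r$, and let $\Theta$ denote multiplication by $\theta$.

**Lemma 2.** There is a plant constant $C$ such that, for every $r$-slow $\theta$ and bounded $v$,
$$|(G\Theta v)_i-\theta_i(Gv)_i|\le C\omega(r)\theta_i\|v\|_\infty,\qquad\|\Theta M\Theta^{-1}-M\|\le C\omega(r).$$

*Proof.* We have $|\theta_l/\theta_i-1|\le r^{-|i-l|}-1$. Together with (3), this gives the first estimate by summation and the second by the Schur test. ∎

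Although $M$ need not be coercive, it is coercive on nonnegative tails.

**Lemma 3.** Under Assumption 2, there are plant constants $\sigma>0$ and $N_1$ such that $\|\lambda\|_M^2\ge\sigma\|\lambda\|^2$ for every nonnegative $\lambda\in\ell^2$ supported on $\mathcal Z_{N_1}$.

*Proof.* A cluster point of the time averages of $(\bar x,\bar u)$ is a strictly feasible equilibrium. After scaling, it provides a vector $v_s$ with $G_b(1)v_s\le-3\cdot\mathbf 1$. Fix one such vector for the plant. The response to the constant input $v_s$ tends to $G(1)v_s$, so it is at most $-2$ on $\mathcal Z_{N_1}$ for some $N_1$.

Choose $r$ with $C\omega(r)|v_s|\le1$. For $\lambda\ne0$, put $\theta_i=\sum_lr^{|i-l|}|\lambda_l|$. This sequence is $r$-slow, with $\theta_i\ge|\lambda_i|$ and $\|\theta\|\le2\|\lambda\|/(1-r)$. By Lemma 2, the entry of $G(\theta v_s)$ at any $(i,j)\in\mathcal Z_{N_1}$ is at most $-\theta_i$. Hence
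$$\|\lambda\|^2\le-\langle\lambda,G(\theta v_s)\rangle\le\frac{2|v_s|}{1-r}\,\|\lambda\|_M\|\lambda\|.\qquad∎$$

**Lemma 4.** Under Assumption 3, there are $N$ and $C$ such that
$$\sum_{i<\tau}|\xi_i|^2\le C\tau^{2d}\|\xi\|_M^2$$
for all integers $\tau\ge1$ and all $\xi\in\ell^2$ supported on $\mathcal A\cup\mathcal Z_N$.

*Proof.* Define $\|\xi\|_{(d)}=\sup_{\tau\ge1}\tau^{-d}(\sum_{i<\tau}|\xi_i|^2)^{1/2}$.

First let $\xi$ be supported on $\mathcal Z_0$, and write $\xi(z)=\sum_i\xi_iz^i$. The coefficient of $z^i$ in $G(z)^\top\xi(z)$ is $(G^*\xi)_i$ for $i\ge0$ and $\Gamma^\top(\Phi^\top)^{-i-1}p_0(\xi)$ for $i<0$. By Parseval's identity and (7), the coefficients of $\pi(z)\xi(z)$ have $\ell^2$ norm at most $C(\|\xi\|_M+|p_0(\xi)|)$. By partial fractions, the first $\tau$ Taylor coefficients of $1/\pi$ have absolute sum at most $C\tau^d$. Young's convolution inequality gives

$$\|\xi\|_{(d)}\le C\Big(\|\xi\|_M+\sum_i\rho^i|\xi_i|\Big).\tag{13}$$

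Since $\mathcal A\setminus\mathcal Z_0$ is finite, (13) extends, with a larger $C$, to sequences supported on $\mathcal A\cup\mathcal Z_0$.

If the lemma fails, there are $\xi^N$ supported on $\mathcal A\cup\mathcal Z_N$ with $\|\xi^N\|_{(d)}=1$ and $\|\xi^N\|_M\to0$. As $|\xi_i^N|\le(i+1)^d$, a subsequence converges pointwise. Its limit grows at most polynomially and is supported on $\mathcal A$. By (3) and dominated convergence, $G^*$ annihilates this limit, which is therefore zero. The right side of (13) then tends to zero along the subsequence, a contradiction. ∎

## Appendix B. Existence of Multipliers

**Lemma 5.**

- (a) The infimum of $F$ over finitely supported $\lambda\ge0$ is $-\Delta$.
- (b) Under Assumption 2, $F$ attains the value $-\Delta$, and every minimizer lies in $\ell^1$.

*Proof.* (a) Minimize $\frac12\|v\|^2$ subject only to the constraints at times $i<N$. These are finitely many affine inequalities, so the solution $v^{(N)}$ has a finitely supported multiplier $\lambda^{(N)}$. By (5), $F(\lambda^{(N)})=-\frac12\|v^{(N)}\|^2$.

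We have $\|v^{(N)}\|\le\|v^\infty\|$, and every weak cluster point satisfies all the constraints. Hence $v^{(N)}\to v^\infty$ strongly, which proves (a).

(b) We first construct a feasible trajectory of finite cost with positive slack from time $N_0$ on. Let $\bar v,\bar y$ belong to the trajectory of Assumption 2. Put $\theta_i=r^{(i-N_0)_+}$, $\tilde v=\Theta\bar v\in\ell^2$ and $\tilde y=y^0+G\tilde v$. By causality, $\tilde y_i=\bar y_i$ for $i\le N_0$. Lemma 2 and (3) give $|\tilde y_i-\theta_i\bar y_i|\le C\omega(r)\theta_i$. Since $c\ge0$, for $r$ close to one we obtain
$$c-\tilde y_i\ge\tfrac12\delta\theta_i\mathbf 1\qquad(i\ge N_0).$$
Apply (5) with $v=\tilde v$ and use $F(\lambda^{(N)})\le0$. For each fixed $i\ge N_0$, this bounds $\lambda_i^{(N)}$ uniformly in $N$.

Choose $N_2\ge N_0+N_1$ such that every interior row $j$ has optimal slack at least $c_j/2$ at times $i\ge N_2$. Split
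$$\lambda^{(N)}=\lambda'+\lambda''+\lambda'''$$
according to the time intervals $[0,N_0)$, $[N_0,N_2)$ and $[N_2,\infty)$. The outputs of $v^{(N)}$ converge uniformly to $y^\infty$. By complementarity, for large $N$, both $\lambda'$ and $\lambda''$ are supported on $\mathcal A$, and $\lambda'''$ is supported on $\mathcal Z_{N_2}$.

The part $\lambda''$ is bounded. At times $i\ge N_0$ we have $G^*\lambda'''=-v^{(N)}-G^*\lambda''$. Lemma 3, with time shifted by $N_0$, therefore bounds $\lambda'''$ in $\ell^2$.

Along a subsequence, $\lambda''+\lambda'''$ converges weakly to some $\nu\ge0$. Each inactive coordinate eventually vanishes, so $\nu$ is supported on $\mathcal A$. The vectors $G^*\lambda'$ converge weakly to $-v^\infty-G^*\nu$ and lie in a fixed finitely generated cone. That cone is weakly closed. The limit is thus $G^*\nu'$ for some finitely supported $\nu'\ge0$ with support in $\mathcal A$. By (5), $\nu+\nu'$ is a minimizer.

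Finally, let $\lambda$ be any minimizer, and now let $\nu$ be its part on $\mathcal Z_{N_2}$. The remainder has finite support. Hence $h=y^0-M(\lambda-\nu)$ satisfies $|h_i|\le C\rho^i$. Complementarity gives $M\nu=h$ on the support of $\nu$. With the bounded weights $\theta_i=\min(r^{-i},\tau)$, Lemmas 2 and 3 yield
$$\sigma\|\Theta\nu\|^2\le\|\Theta\nu\|_M^2\le\|\Theta\nu\|\,\|\Theta h\|+C\omega(r)\|\Theta\nu\|^2.$$
Choose $r$ with $C\omega(r)\le\sigma/2$ and let $\tau\to\infty$. Then $(r^{-i}\nu_i)\in\ell^2$, so $\lambda\in\ell^1$. ∎

## Appendix C. Dissipation and Localization of the Iterates

The next lemma is applied to two recursions. In its statement, $M$ may be any self-adjoint operator with $0\preceq M\preceq LI$ on a coordinate subspace of $\ell^2$, and $y^0$ any element of that subspace. The $c^k$ may be any sequences with $c^k\ge c^{k+1}\ge0$.

**Lemma 6.** Let finitely supported $\lambda^k\ge0$ satisfy
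$$\lambda^{k+1}=\big[\hat\lambda^k+L^{-1}(y^0-M\hat\lambda^k-c^k+f^k)\big]_+,\qquad\hat\lambda^k=\lambda^k+\alpha^ks^k,$$
with $\alpha^k\in[0,1]$ and $f^k\in\ell^2$. Put $q^k=(L-M)g^k$ and
$$F_k(\lambda)=\tfrac12\|\lambda\|_M^2+\langle c^k-y^0,\lambda\rangle,\qquad W_k=F_k(\lambda^k)+\tfrac L2\|s^k\|^2-\tfrac14\|s^k\|_M^2.$$
Then

$$c^k-y^0+M\lambda^{k+1}+q^k-f^k\ge0,\tag{14}$$

with equality on the support of $\lambda^{k+1}$. For every nonnegative $\nu$ in the subspace,

$$
\begin{aligned}
&F_k(\lambda^{k+1})+\tfrac L2\|\lambda^{k+1}-\nu\|^2+\tfrac12\|g^k\|_{L-M}^2\\
&\qquad\le F_k(\nu)+\tfrac12\|\hat\lambda^k-\nu\|_{L-M}^2+\langle f^k,\lambda^{k+1}-\nu\rangle.
\end{aligned}\tag{15}
$$

Moreover,

$$W_{k+1}+\max\big\{\tfrac L8\|g^k\|^2,\tfrac14\|s^{k+1}\|_M^2\big\}\le W_k+\langle f^k,s^{k+1}\rangle.\tag{16}$$

*Proof.* Condition (14) restates the clipping step. That step minimizes the $L$-strongly convex function
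$$\nu\mapsto F_k(\nu)-\langle f^k,\nu\rangle+\tfrac12\|\nu-\hat\lambda^k\|_{L-M}^2$$
over $\nu\ge0$, which gives (15).

Take $\nu=\lambda^k$ in (15), and use $\alpha^k\le1$ and $F_{k+1}\le F_k$. This yields
$$W_{k+1}+\tfrac14\big(\|s^{k+1}\|_M^2+\|s^k\|_M^2\big)+\tfrac12\|g^k\|_{L-M}^2\le W_k+\langle f^k,s^{k+1}\rangle.$$
Since $g^k=s^{k+1}-\alpha^ks^k$, we have $\|g^k\|_M^2\le2(\|s^{k+1}\|_M^2+\|s^k\|_M^2)$. Inequality (16) follows. ∎

For Algorithm 1, $f^k=0$, $W_0=0$ and $W_k+\Delta\ge e_k+\frac L4\|s^k\|^2\ge0$. Therefore

$$e_k+\tfrac L4\|s^k\|^2\le\Delta,\qquad\sum_k\|q^k\|^2\le8L\Delta,\qquad\sum_k\|s^k\|_M^2\le4\Delta.\tag{17}$$

**Lemma 7.** Fix $\eta>0$. For all large $k$, the iterate $\lambda^k$ of Algorithm 1 vanishes at every pair whose optimal slack is at least $\eta$.

*Proof.* By (14), the optimal slack at any pair in the support of $\lambda^{k+1}$ is at most $\|y^{k+1}-y^\infty\|+\|q^k\|$. This tends to zero by (17) and the first assertion of Theorem 1. ∎

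**Lemma 8.** Suppose Assumption 2 holds and the iterates of Algorithm 1 are bounded in $\ell^2$. Then $|\lambda_i^k|\le Cr^i$ for all $i,k$, with a plant constant $r\in(\rho,1)$.

*Proof.* By Lemma 7, there is $N\ge N_1$ such that, for large $k$, the iterates vanish on the interior rows at times $i\ge N$. The finitely many earlier iterates have finite support and can be ignored.

Let $\Pi$ be the coordinate projection onto $\mathcal Z_N$. Put $\theta_i=r^{-i}$ and $\nu^k=\Theta\Pi\lambda^k$. Clipping commutes with positive weights. Hence $\nu^k$ satisfies the recursion of Lemma 6, with operator $\Pi M\Pi$, zero in place of $y^0$, thresholds $\tilde c^k=\varepsilon_k\Theta\Pi\chi$, and forcing
$$f^k=\Theta\Pi\big(y^0-M(I-\Pi)\hat\lambda^k\big)+\Pi(M-\Theta M\Theta^{-1})\hat\nu^k.$$

For the rest of the proof, $s^k$ and $g^k$ refer to this weighted recursion, and $V_k$ is its energy. The constants $C_1,\dots,C_4$ are plant constants independent of $r$. Lemma 3 gives
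$$V_k\ge\tfrac\sigma2\|\nu^k\|^2+\tfrac L4\|s^k\|^2.$$
The sequences $(I-\Pi)\hat\lambda^k$ are bounded and supported at times below $N$. By (3) and $r>\rho$, the first term of $f^k$ has norm at most some $b$ independent of $k$. Lemma 2 then gives
$$\|f^k\|\le b+C_1\omega(r)\sqrt{V_k}.$$

Put $h_k=L\|g^k\|+\|f^k\|$. Pairing (14) with $\nu^{k+1}$ yields
$$\|\nu^{k+1}\|_M^2+\langle\tilde c^k,\nu^{k+1}\rangle\le h_k\|\nu^{k+1}\|.$$
By Lemma 3, $\|\nu^{k+1}\|\le h_k/\sigma$. The left side above is therefore at most $h_k^2/\sigma$, and $\|s^{k+1}\|\le(h_k+h_{k-1})/\sigma$. Thus
$$V_{k+1}\le C_2(h_k^2+h_{k-1}^2).$$
On the other hand, (16) gives
$$h_j^2\le16L\big(V_j-V_{j+1}+\langle f^j,s^{j+1}\rangle\big)+2\|f^j\|^2.$$

Suppose that $V_{k+1}\ge\max(V_k,V_{k-1})$, and put $\varphi=b+C_1\omega(r)\sqrt{V_{k+1}}$. Add the last inequality for $j=k-1$ and $j=k$. Since $V_{k-1}-V_{k+1}\le0$, we obtain
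$$V_{k+1}\le C_3\big(\varphi\sqrt{V_{k+1}}+\varphi^2\big),\qquad\text{hence}\qquad\sqrt{V_{k+1}}\le C_4\varphi.$$
Fix $r$ with $C_1C_4\omega(r)\le\frac12$. Then $\sqrt{V_{k+1}}\le2C_4b$ whenever $V_{k+1}$ is a new maximum. So $(V_k)$ is bounded, and with it $(\Theta\Pi\lambda^k)$. The remaining coordinates lie at times below $N$ and are bounded by hypothesis. ∎

## Appendix D. The Horizon for Interior Setpoints

**Lemma 9.** If $c>0$, then $\sup_kT^k\le C(1+\log(1+|x_{\rm init}|)+\Delta)$ for a plant constant $C$.

*Proof.* All constants in this proof are plant constants. Let $c_{\min}=\min_jc_j$. Choose $\zeta>0$ such that $|x|_*\le\zeta$ implies $|Ex|\le c_{\min}/3$.

*Step 1: every iterate visits this ball early.* We use the counting idea of [3]. By (8) and (17), $\|v^k\|\le2\sqrt{2\Delta}$. In
$$x_i^k=\Phi^ix_{\rm init}+(G_xv^k)_i,$$
the first term has $|\cdot|_*$-norm at most $\zeta/2$ after $C(1+\log(1+|x_{\rm init}|))$ steps. The second exceeds $\zeta/2$ at no more than $C\Delta$ times. Hence there is an integer
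$$\bar T\le C\big(1+\log(1+|x_{\rm init}|)+\Delta\big)$$
such that each $x^k$ satisfies $|x^k_\tau|_*\le\zeta$ at some time $\tau\le\bar T$.

*Step 2: few iterations can extend the horizon beyond $\bar T$.* Call $k$ *regular* if $\|q^k\|\le c_{\min}/3$. By (17), at most $72L\Delta/c_{\min}^2$ indices are irregular.

For regular $k$, take the time $\tau$ of Step 1 for $x^{k+1}$. Let $\lambda'$ and $v'$ be the parts of $\lambda^{k+1}$ and $v^{k+1}$ at times $i\ge\tau$. At these times,
$$y_i^{k+1}=E\Phi^{i-\tau}x_\tau^{k+1}+(Gv')_i,\qquad(G^*\lambda')_i=-v_i'.$$
On the support of $\lambda'$, (14) gives $y^{k+1}\ge2c_{\min}/3$. Hence
$$\tfrac23c_{\min}\|\lambda'\|_1\le\langle\lambda',y^{k+1}\rangle\le\tfrac13c_{\min}\|\lambda'\|_1-\|v'\|^2.$$
It follows that $\lambda'=0$ and $v'=0$. Thus $T^{k+1}\le\max(T^k,\bar T)$, and $|x_i^{k+1}|_*\le\zeta$ for all $i\ge\bar T$.

*Step 3: the total extension is small.* Define
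$$\bar T_k=\max(T^k,\bar T),\qquad l_k=\bar T_{k+1}-\bar T_k,$$
$$X_k=\max\big(\zeta,|x^k_{\bar T_k}|_*\big),\qquad\eta_k=\sup_i|x_i^k-x_i^{k-1}|_*,$$
with $\eta_0=0$. Then $X_0=\zeta$. Since $\eta_k\le C\|s^k\|_M$, (17) gives $\sum_k\eta_k^2\le C\Delta$. For regular $k$, Step 2 gives $l_k=0$ and $X_{k+1}=\zeta\le X_k$.

For every $k$, we claim that
$$\rho^{l_k-1}(X_k+\eta_k)\ge\zeta.$$
This is clear if $l_k=0$. Otherwise, the trajectory of $\hat\lambda^k$ violates a constraint at time $\bar T_{k+1}-1$, so its state is outside the ball at that time. From time $\bar T_k$ on, this trajectory evolves under $\Phi$, starting with norm at most $X_k+\eta_k$. This proves the claim.

We also have $|x^{k+1}_{\bar T_{k+1}}|_*\le\rho^{l_k}X_k+\eta_{k+1}$. Together with the claim, this gives
$$X_{k+1}\le\rho^{l_k-1}X_k\,(1+\eta_k/\zeta)(1+\eta_{k+1}/\zeta).$$
Take logarithms and sum, using this inequality for irregular $k$ and $X_{k+1}\le X_k$ for regular $k$. Since $X_k\ge X_0$ for all $k$,
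$$\log(1/\rho)\sum_kl_k\le\sum_{k\ \rm irregular}\Big(\log(1/\rho)+\frac{\eta_k+\eta_{k+1}}\zeta\Big)\le C\Delta.$$
The last step uses $\eta_k\le1+\eta_k^2$. Finally, $\sup_kT^k\le\bar T+\sum_kl_k$. ∎
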